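# A Trade-Off between Sparsity and the Barrier Parameter in Interior Point Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** A second-order cone of any dimension has a barrier with parameter 2. Its scaling matrix is dense, and differs from a diagonal matrix by one rank-one addition and one rank-one subtraction. We ask whether another barrier, formulation or preconditioner can do without these terms. We prove that for every self-concordant barrier with parameter $\nu$ on a line-free convex domain in $\mathbf R^m$, there are points where the diagonally scaled Hessian is arbitrarily close to a matrix of rank at most $\nu$. At such points, approximating the Hessian within a prescribed factor by a matrix $S$ minus $q$ positive semidefinite rank-one terms requires at least $m^2/(\nu+q)$ nonzeros in $S$. Liftings of the Euclidean ball attain this bound asymptotically for integer $\nu$ and $\nu+q=o(m)$. A numerically rank-one block of order $\Omega(m/(\nu\ln 2m))$ already appears at inverse polynomial relative distance from the boundary. For logarithmically homogeneous barriers on cones in $\mathbf R^n$, a diagonal scaling matrix with $k$ rank-one corrections, all of one sign, forces $\nu\ge n-k$.

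**Key words.** Second-order cone programming, self-concordant barriers, product-form Cholesky factorization, sparse preconditioners

## 1. Introduction

Second-order cone programming (SOCP) has the attractive feature that its interior point iteration bounds depend on the number of cones and not on their dimensions [1], [13]. The bounds are proportional to $\sqrt\nu$, where $\nu$ is the barrier parameter, and each cone contributes at most 2 to $\nu$. A large cone, however, puts a large dense block into the normal equations.

There are two familiar remedies. One can replace the large cone by many small ones, as in [4], which restores sparsity and increases $\nu$. Or one can keep the cone and treat its scaling matrix as a diagonal matrix with two rank-one corrections. Goldfarb and Scheinberg [9] developed product-form Cholesky factorizations for this purpose. They noted that one of the corrections is a subtraction, whereas dense columns in linear programming lead only to additions [8]. Related splittings are used in other solvers and for other cones [6], [7], [17].

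In this paper we ask whether this choice is forced. Could some other barrier, perhaps in a space of higher dimension, have both a small parameter and a sparse Hessian? Could its Hessian at least have a sparse spectral approximation at each point, as graph Laplacians do [3]? Are both signs of correction needed?

The answers follow from a property of all $\nu$-self-concordant barriers on domains that contain no line. Given finitely many directions, there are points at which these directions, normalized in the local norm, lie arbitrarily close to a subspace of dimension at most $\nu$ (Theorem 1). We draw three conclusions.

- For a domain in $\mathbf R^m$ and any prescribed approximation factor, there is a point at which every approximation $S-WW^T$ of the Hessian, with $q$ columns in $W$, has at least $m^2/(\nu+q)$ nonzeros in $S$. The pattern of $S$ may be chosen after the point. For liftings of the ball, with integer $\nu$ and $\nu+q=o(m)$, the bound is asymptotically exact.
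- There is a point at inverse polynomial relative distance from the boundary where every such approximation with $q=0$ has a completely dense block of order $\Omega(m/(\nu\ln 2m))$.
- Suppose that the scaling matrix of a logarithmically homogeneous barrier on a cone in $\mathbf R^n$ is everywhere within a fixed factor of a diagonal matrix with $k$ additions, or everywhere within a fixed factor of one with $k$ subtractions. In the first case the diagonal part is assumed nonnegative. Then $\nu\ge n-k$. With one correction of each sign, the second-order cone has $\nu=2$.

These are worst-case statements. The points lie on the central paths of suitable objectives, and need not lie on that of a given objective.

The closest earlier work concerns lower bounds on $\nu$. Nesterov and Nemirovskii [13, Proposition 2.3.6] showed that a simple polyhedral vertex in $\mathbf R^m$ forces $\nu\ge m$. Further bounds are known for homogeneous cones [10], in terms of cross-ratios [11], for $\ell_p$ balls [5] and for the three-dimensional power cone [16]. All of these start from the shape of the domain.

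One case of our sparsity bound follows from [13]. If a principal submatrix of the Hessian is exactly diagonal at every point, then the corresponding slices of the domain are boxes. This argument does not cover approximations, changing patterns or low-rank terms, for which we know of no earlier bound. Our proof also gives a stable form of the polyhedral bound, valid for domains that are only close to a polyhedron (Corollary 1).

Section 2 fixes the notation and collects standard facts. Section 3 constructs sparse splittings. Section 4 proves the lower bounds, and Section 5 gives examples that show their limits.

## 2. Conic programming and self-concordant barriers

A *domain* is a nonempty open convex set $Q$ that contains no line. A *$\nu$-barrier* on $Q$ is a convex $C^3$ function $f$ that tends to infinity at $\partial Q$ and satisfies

$$|D^3f(y)[h,h,h]|\le 2\|h\|_y^3,\qquad |\nabla f(y)^Th|\le\sqrt\nu\,\|h\|_y .$$

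Here $\|h\|_y^2=h^TH(y)h$ and $H=\nabla^2f$. The Hessian is positive definite and $\nu\ge1$. The restriction of $f$ to an affine subspace meeting $Q$ is again a $\nu$-barrier. The Euclidean norm is $\|\cdot\|$, and $C$ denotes an absolute constant.

### 2.1. The scaling matrix

Let $K\subset\mathbf R^n$ be a closed, convex, pointed cone with nonempty interior. Let $f$ be a $\nu$-barrier on its interior that is *logarithmically homogeneous*, i.e., $f(tx)=f(x)-\nu\ln t$. Then $f_*(z)=\sup_x\{-z^Tx-f(x)\}$ is a barrier of the same kind for $K^*$. For $z=-\nabla f(x)$ we have [13, Sections 2.3 and 2.4]

$$x=-\nabla f_*(z),\quad z=\nabla^2f(x)x,\quad z^Tx=\nu,\quad F(x):=[\nabla^2f(x)]^{-1}=\nabla^2f_*(z). \tag{1}$$

We call $F$ the scaling matrix. Consider the pair of problems

$$\min\{c^Tx: Ax=b,\ x\in K\},\qquad \max\{b^Ty: c-A^Ty\in K^*\},$$

where $A\in\mathbf R^{m\times n}$ has full row rank and the second problem is strictly feasible. The normal equations matrix $AFA^T$ is the Hessian of the $\nu$-barrier $f_*(c-A^Ty)$. Results about Hessians of barriers therefore apply both to $F$ and to $AFA^T$.

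For the second-order cone, write $x=(x^0,\bar x)$, $\gamma^2=(x^0)^2-\|\bar x\|^2$ and $f=-\ln\gamma^2$. With $e^0$ the first unit vector, the splitting used in [9] is

$$F(x)=\tfrac12\gamma^2I+xx^T-\gamma^2e^0(e^0)^T. \tag{2}$$

### 2.2. Local norms and distances

We use the following standard facts ([12, Chapter 4], [13]), valid for $y\in Q$:

$$y+h\in\operatorname{cl}Q\quad\text{if }\|h\|_y\le1, \tag{3}$$

$$\nabla f(y)^T(y'-y)\le\nu\quad\text{if }y'\in\operatorname{cl}Q, \tag{4}$$

$$(\nabla f(y+h)-\nabla f(y))^Th\ge\frac{\|h\|_y^2}{1+\|h\|_y}\ge\|h\|_y-1\quad\text{if }y+h\in Q. \tag{5}$$

We measure distance by Thompson's metric

$$D(y,y')=\sup\{|\ln\ell(y)-\ln\ell(y')| : \ell\text{ affine and positive on }Q\}.$$

It has a direct meaning for path following. A point $y$ lies on the central path for maximizing the objective $b=\nabla f(y)$. The objective gap at $y$ is then at least $e^{-D(y,y^0)}$ times the gap at $y^0$.

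**Lemma 1.** *Let $y,y'\in Q$.*

*(i) If $y+h\in\operatorname{cl}Q$, then $\|h\|_y+\nabla f(y)^Th\le4\nu$.*

*(ii) For all $h$, $\|h\|_y\le4\nu(1+\|y-y'\|_y)\|h\|_{y'}$.*

*(iii) If $\ell$ is affine and nonnegative on $Q$, then $\nabla\ell^TH(y)^{-1}\nabla\ell\le\ell(y)^2$. Consequently,*
$$D(y,y')\le\ln\big(1+\max\{\|y-y'\|_y,\|y-y'\|_{y'}\}\big).$$

*Proof.* Apply (5) to $h/2$, and (4) at $y+h/2$. This bounds the left side of (i) by $2\nu+2\le4\nu$.

For (ii), let $t=\|y-y'\|_y>0$ and $\|h\|_{y'}=1$. By (3), the points $y+(y-y')/t$ and $y'\pm h$ lie in $\operatorname{cl}Q$. Hence so do $y\pm h/(1+t)$. Now apply (i) with both signs.

Part (iii) holds because $\ell$ is nonnegative on the ellipsoid in (3). □

We also use Bang's plank theorem [2] in the following form. For unit vectors $g_1,\dots,g_m$, any vector $c$ and any $t>0$,

$$\text{there is a }w\text{ with }\|w\|\le t\text{ and }|g_j^T(c+w)|\ge t/m\text{ for all }j. \tag{6}$$

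## 3. Sparse splittings

A symmetric matrix $B$ is a *$\kappa$-approximation* of $H$ if $H\preceq B\preceq\kappa H$. We write $\operatorname{nnz}(S)$ for the number of nonzeros of $S$. We write $\alpha(S)$ for the largest order of a diagonal principal submatrix of $S$, which is the independence number of its graph. A *lifting* of a set is a domain such that the set is an affine image of one of its affine sections.

The unit ball of $\mathbf R^m$, a section of the second-order cone, has the 1-barrier $-\ln(1-\|y\|^2)$. Its Hessian is a diagonal matrix with one addition. Let us see what can be achieved without additions.

Fix integers $k\ge1$ and $q\ge0$ with $N=k+q\le m$. Divide $y$ into $N$ blocks of size at most $\lceil m/N\rceil$. Let $Y_1$ consist of the first $q+1$ blocks, and let $Y_2,\dots,Y_k$ be the remaining blocks. Introduce variables $t_1,\dots,t_{k-1}$, put $t_0=0$ and $t_k=1$, and define

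$$s_i=t_i-t_{i-1}-\|Y_i\|^2,\qquad f=-\sum_{i=1}^k\ln s_i .$$

This is a $k$-barrier on a domain that projects onto the open ball. Its Hessian is a diagonal matrix plus $\sum_i v_iv_i^T$, where $v_i=\nabla s_i/s_i$.

Write $v_1=U\mathbf 1$, where each of the $q+1$ columns of $U$ is supported on one block and possibly on $t_1$. Then

$$v_1v_1^T=(q+1)UU^T-U\big((q+1)I-\mathbf 1\mathbf 1^T\big)U^T .$$

The subtracted matrix is positive semidefinite of rank at most $q$. Thus at every point

$$H=S-WW^T,\qquad W\text{ has }q\text{ columns},\qquad \operatorname{nnz}(S)\le N(\lceil m/N\rceil+2)^2\le\frac{(m+3N)^2}{N}. \tag{7}$$

In this construction one subtraction buys as much sparsity as one unit of the barrier parameter. We will show that no construction does essentially better.

## 4. Analysis

### 4.1. A maximum principle

We first show that if the dimension of a domain exceeds $\nu$, then some boundary point stays away from any given finite family of valid inequalities. The proof compares $f$ with a smoothed minimum of the slacks. In the local metric, the Hessian of $f$ has trace equal to the dimension, while that of a single term $-\ln\ell$ has trace at most 1.

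Call a barrier *normalized* if $0\in Q$ and $H(0)=I$.

**Lemma 2.** *Let $f$ be a normalized $\nu$-barrier on $Q\subset\mathbf R^r$, with $r>\nu$, and put $\theta=(r-\nu)/(2r)$. Let $\ell_1,\dots,\ell_M$ be affine and positive on $Q$, and let*
$$0<\rho\le(200\nu^2M)^{-1/\theta^2}.$$
*Then there is a $u\in\partial Q$ with $1+\|u\|\le1/\rho$ and*
$$\ell_i(u)\ge\rho(1+\|u\|)^2\ell_i(0),\qquad i=1,\dots,M .$$

*Proof.* Scale so that $\ell_i(0)=1$. By Lemma 1, for $y\in\operatorname{cl}Q$,

$$\ell_i(y)\le1+\|y\|\le\ell_0(y):=1+4\nu-\nabla f(0)^Ty .$$

Put $\beta=(1-\theta)r$ and define

$$\psi=\frac1\theta\ln\sum_{i=1}^M\ell_i^{-\theta},\qquad \Psi=f-\beta\psi-2\beta\ln\ell_0 .$$

With weights $\pi_i=\ell_i^{-\theta}/\sum_{j=1}^M\ell_j^{-\theta}$, differentiation gives

$$\nabla^2\psi\preceq(1+\theta)\sum_{i=1}^M\pi_i\frac{\nabla\ell_i\nabla\ell_i^T}{\ell_i^2}.$$

Since $-\ln\ell_0$ is convex, Lemma 1(iii) yields

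$$\operatorname{tr}(H^{-1}\nabla^2\Psi)\ge r-\beta(1+\theta)=\theta^2r>0 .$$

Hence $\Psi$ has no local maximum in $Q$.

Consider the closed set $(1-\rho)\operatorname{cl}Q\subset Q$. Integrating (4) along rays from the origin gives $f\le f(0)+\nu\ln(1/\rho)$ on this set. Also $-\psi\le\ln\min_{i\ge1}\ell_i$. Therefore $\Psi(y)\le\text{const}-\beta\ln(1+\|y\|)$ there, and $\Psi$ attains a maximum on the set. A maximizer cannot be interior, so it has the form $y=(1-\rho)u$ with $u\in\partial Q$.

From $\Psi(y)\ge\Psi(0)$ we obtain, for each $i\ge1$,

$$\ell_i(y)\ge\frac{\rho^{\nu/\beta}M^{-1/\theta}}{25\nu^2}(1+\|y\|)^2 .$$

Now $\nu/\beta=(1-2\theta)/(1-\theta)\le1-\theta$ and $\rho^{-\theta}\ge200\nu^2M^{1/\theta}$. Thus

$$\ell_i(y)\ge8\rho(1+\|y\|)^2\ge2\rho(1+\|u\|)^2 .$$

Since $\ell_i(y)=(1-\rho)\ell_i(u)+\rho$, the lower bound on $\ell_i(u)$ follows. Combining it with $\ell_i(u)\le1+\|u\|$ gives $1+\|u\|\le1/\rho$. □

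**Corollary 1.** *Let $Q\subset\mathbf R^r$ contain the origin and have a $\nu$-barrier. Suppose that $Q\subset P\subset(1+\rho)Q$, where $0<\rho<1$ and $P$ is defined by $M$ strict linear inequalities. Then*
$$\nu\ge r\left(1-2\sqrt{\frac{\ln(200r^2M)}{\ln(1/\rho)}}\right).$$

*Proof.* Otherwise $\nu<r$, and after a linear change of variables Lemma 2 applies to the inequalities of $P$. The point $u$ that it provides satisfies $(1+\rho)u\in P$. Hence $u\in Q$, a contradiction. □

### 4.2. Reduction to rank $\nu$

The next lemma finds a point at which all prescribed directions are long in the local norm, while some other direction is much shorter. If there were no such point, the central paths of all objectives in one cell of a hyperplane arrangement would lead to nearly the same place. The domain would then be nearly polyhedral, which Lemma 2 excludes.

**Lemma 3.** *Let $f$ be a normalized $\nu$-barrier on $Q\subset\mathbf R^r$, where $\nu<r\le m$. Let $g_1,\dots,g_m$ be unit vectors and let $0<\delta<1$. Put*
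$$\rho=\rho_r:=(200\nu^2\,16^m)^{-4r^2/(r-\nu)^2},\qquad T=\delta^{-2}\rho^{-3}.$$
*Then there are a point $y\in Q$ and a unit vector $e$ such that*

$$\|e\|_y\le\delta T,\qquad \|g_j\|_y\ge\rho^3T\quad(j=1,\dots,m), \tag{8}$$

$$4\nu\big(1+\max\{\|y\|,\|y\|_y\}\big)\le\rho^{-2}T. \tag{9}$$

*Proof.* We use throughout that $\rho<1/(1000m^3)$. Put $R=10m/\rho$. Let $y(s)$ denote the solution of $\nabla f(y)=Ts$, when it exists. For $\sigma\in\{-1,1\}^m$ define the *cell*

$$\{s\in\mathbf R^r:\ \|s\|_\infty\le2,\ \ \sigma_jg_j^Ts\ge\rho^2\ \text{ for all }j\}.$$

The cells are disjoint polytopes. Each vertex is determined by $r$ out of $2m+2r$ fixed hyperplanes, so there are fewer than $16^m$ vertices in all.

We claim that some $s$ in some cell satisfies

$$\|y(s)\|\le R+1,\qquad\lambda_{\min}(H(y(s)))\le\delta^2T^2. \tag{10}$$

Suppose not. Then the Jacobian $TH^{-1}$ of $y(\cdot)$ has norm at most $\rho^3$ at every point of a cell where $\|y(s)\|\le R+1$.

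Call a cell $\Gamma$ *near* if it contains a point $s_\Gamma$ for which $v_\Gamma=y(s_\Gamma)$ exists and has norm at most $R$. On a near cell, $y(s)$ exists everywhere and

$$\|y(s)-v_\Gamma\|\le4\sqrt r\rho^3<1 .$$

To see this, continue the solution along a segment from $s_\Gamma$ by the inverse function theorem. The segment has length at most $4\sqrt r$, so the Jacobian bound gives the estimate for as long as the solution exists. The solution cannot approach $\partial Q$, because $f(y)\le f(0)+\nabla f(y)^Ty$ stays bounded.

For $s$ in a near cell $\Gamma$, define

$$\ell_s(y)=s^T(v_\Gamma-y)+\rho^2 .$$

By (4), $\ell_s\ge\rho^2-\nu/T-8r\rho^3>0$ on $Q$. Apply Lemma 2 to the constant function 1 and the functions $\ell_s$ for all vertices $s$ of near cells. Within a cell, $\ell_s$ depends affinely on $s$. Also $\ell_s(0)\ge\|s\|$ by Lemma 1(iii). We therefore obtain $u\in\partial Q$ with $1+\|u\|\le1/\rho$ and

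$$\ell_s(u)\ge\rho(1+\|u\|)^2\|s\|\quad\text{for every }s\text{ in every near cell}. \tag{11}$$

Let $a$ be an outer unit normal to $Q$ at $u$, and put $\eta=2m\rho^2$. By (6) we can choose $w$ with $\|w\|\le1/2$ so that

$$s=a+\eta(\nabla f(0)+w)$$

satisfies $|g_j^Ts|\ge\rho^2$ for all $j$. Since $\|s-a\|\le2\nu\eta\le1/2$, the vector $s$ lies in a cell $\Gamma$, and $\|s\|\ge1/2$. Lemma 1(i) gives

$$s^T(y-u)\le\eta\big(4\nu(1+\|u\|)-\tfrac12\|y\|\big)\qquad(y\in Q). \tag{12}$$

We have $f(y)\ge f(0)-\sqrt\nu\|y\|$ and $T\eta/2>\sqrt\nu$. So (12) shows that $f(y)-Ts^Ty$ has a minimizer, i.e., $y(s)$ exists. By (4), $s^T(y(s)-u)\ge-\nu/T\ge-\eta$. Then (12) gives $\|y(s)\|\le10\nu/\rho\le R$, so $\Gamma$ is near.

Applying (12) to $v_\Gamma$, we find

$$\ell_s(u)\le4\nu\eta(1+\|u\|)+\rho^2\le9m^2\rho^2(1+\|u\|).$$

This contradicts (11) and proves the claim.

Take $y=y(s)$ as in (10), and let $e$ be a unit eigenvector for the smallest eigenvalue of $H(y)$. Since

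$$\|g_j\|_y\ge|\nabla f(y)^Tg_j|/\sqrt\nu\ge T\rho^2/\sqrt\nu,$$

we have (8). Finally, $\|y\|\le11m/\rho$, and (5) gives

$$1+\|y\|_y\le2+(\nabla f(y)-\nabla f(0))^Ty\le35m^2T/\rho .$$

These bounds imply (9). □

We can now prove the main theorem. Let $\chi=\lfloor\nu\rfloor+1-\nu$, so that $\chi=1$ when $\nu$ is an integer. We write $\operatorname{dist}_y$ for distance in the norm $\|\cdot\|_y$.

**Theorem 1.** *Let $f$ be a $\nu$-barrier on a domain $Q$ of any dimension. Let $g_1,\dots,g_m$ be nonzero vectors, $y^0\in Q$ and $0<\epsilon<1$. Then there are a point $y\in Q$ and a subspace $E$ of dimension at most $\lfloor\nu\rfloor$ such that*

$$\operatorname{dist}_y(g_j,E)\le\epsilon\|g_j\|_y\qquad(j=1,\dots,m),$$

$$D(y,y^0)\le C\big(m^4/\chi^2+m\ln(1/\epsilon)\big).$$

*Proof.* Let $k=\lfloor\nu\rfloor$, and let $d\le m$ be the dimension of the span of the $g_j$. We may assume $d>k$. Put

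$$\epsilon_r=\epsilon\prod_{i=k+1}^r\rho_i^6\quad(k\le r\le d),\qquad\delta=\epsilon_d .$$

For $r=d,d-1,\dots,k$ we construct a point $y_r$ and an $r$-dimensional subspace $E_r$ with

$$\operatorname{dist}_{y_r}(g_j,E_r)\le\epsilon_r\|g_j\|_{y_r}\quad\text{for all }j. \tag{13}$$

Start with $y_d=y^0$ and $E_d=\operatorname{span}\{g_j\}$.

Suppose that (13) holds for some $r>k$. Choose coordinates with $y_r=0$ and $H(0)=I$, and scale the $g_j$ to unit length. Their orthogonal projections $\hat g_j$ on $E_r$ have lengths between $1/2$ and $1$. Apply Lemma 3 to the restriction of $f$ to $E_r$ and the vectors $\hat g_j/\|\hat g_j\|$. Let $y$ and $e$ be the result, and set $y_{r-1}=y$ and $E_{r-1}=E_r\cap e^\perp$.

Write $\rho=\rho_r$. By (9) and Lemma 1(ii), applied in the whole space, $\|h\|_y\le\rho^{-2}T\|h\|$ for every $h$. Since $\delta\le\epsilon_r\le\rho^6$, (8) gives

$$\|g_j\|_y\ge\tfrac12\rho^3T-\epsilon_r\rho^{-2}T\ge\tfrac14\rho^3T,$$

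$$\operatorname{dist}_y(g_j,E_{r-1})\le\|g_j-\hat g_j\|_y+\|e\|_y\le2\epsilon_r\rho^{-2}T .$$

The ratio is at most $8\epsilon_r\rho^{-5}\le\epsilon_{r-1}$. This proves (13) for $r-1$. At $r=k$ we have $\epsilon_k=\epsilon$.

By (9) and Lemma 1(iii),

$$D(y_{r-1},y_r)\le2\ln(1/\delta)+5\ln(1/\rho_r).$$

Moreover,

$$\sum_{r=k+1}^d\ln(1/\rho_r)=O\Big(m^3\sum_{i\ge0}(\chi+i)^{-2}\Big)=O(m^3/\chi^2).$$

Summing over at most $m$ steps gives the bound on $D(y,y^0)$. □

When the $g_j$ are the coordinate vectors, their normalized Gram matrix is the Hessian scaled to have unit diagonal. At the point $y$, this matrix is within $m\epsilon^2$ in norm of a matrix of rank at most $\nu$.

### 4.3. A dense block at moderate accuracy

The point in Theorem 1 may be exponentially close to the boundary. We now show that a large rank-one block appears much earlier.

Restrict $f$ to $y^0+\operatorname{span}\{g_j\}$, so that $Q\subset\mathbf R^r$ with $r\le m$. By [13, Proposition 5.1.4],

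$$\Phi(y,\tau)=400\big(f(y/\tau)-2\nu\ln\tau\big)$$

is a logarithmically homogeneous barrier with parameter $\hat\nu=800\nu$ for the closed conic hull of $Q\times\{1\}$. Call this cone $K^*$, and let $\varphi$ be the conjugate barrier for its dual $K$.

Choose linear coordinates in which $\nabla^2\Phi=I$ at the point $e=(y^0,1)$. By (1), $-\nabla\Phi(e)=e$, $\nabla^2\varphi(e)=I$ and $\|e\|^2=\hat\nu$. If $z=-\nabla\varphi(x)$, then (1) and Lemma 1(iii) give

$$\|v\|_x\le z^Tv\quad(v\in K),\qquad\|c\|_z\le x^Tc\quad(c\in K^*), \tag{14}$$

where the two local norms are those of $\varphi$ and $\Phi$. In particular, the section $B=\{v\in\operatorname{int}K:e^Tv=1\}$ lies in the Euclidean unit ball.

**Lemma 4.** *Let $0<\eta,\zeta<1$ and $\|c\|\le1/\eta$. There is a $v\in B$ such that, with $z=-\nabla\varphi(v)$,*

$$c^Tv\le\inf_{v'\in B}c^Tv'+3\eta,\qquad \|z\|\le\frac{5m\hat\nu^2}{(\eta\zeta)^2},\qquad \min_t\|g-te\|_z\le\zeta\|g\|\ \text{ for all }g.$$

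*Proof.* Put $T=m\hat\nu/(\eta\zeta^2)$. For $w$ in the unit ball of $e^\perp$, let $v(w)$ minimize $\varphi(v)+T(c+\eta w)^Tv$ over $B$. By (4),

$$c^T(v-v')\le2\eta+\hat\nu/T\le3\eta\qquad(v'\in B).$$

The optimality condition is $z=T(c+\eta w)+\lambda e$. From $z^Tv=\hat\nu$ we get $|\lambda|\le3T/\eta$, which gives the bound on $\|z\|$.

The Jacobian of $v(w)$ is $-T\eta G$, where

$$G=F-\frac{Fee^TF}{e^TFe}\succeq0,\qquad F=\nabla^2\Phi(z),\qquad Ge=0 .$$

Since $\|v\|\le1$, the divergence theorem shows that the mean of $T\eta\operatorname{tr}G$ over the unit ball of $e^\perp$ is at most $r$. Hence $\operatorname{tr}G\le\zeta^2$ for some $w$. It remains to observe that $g^TGg=\min_t\|g-te\|_z^2$. □

We next approximate a vector that is far from orthogonal to every $g_j$ by a short combination of the points given by Lemma 4. The construction is greedy, as in approximate versions of Carathéodory's theorem. Barriers are used to control sparse conic combinations in [3] and [14].

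**Theorem 2.** *Under the assumptions of Theorem 1, there are a point $y\in Q$, a subspace $E$ of dimension at most one and a set $J\subset\{1,\dots,m\}$ such that*

$$|J|\ge\frac{m}{C\nu\ln2m},\qquad D(y,y^0)\le C\ln\frac{2m}\epsilon,\qquad\operatorname{dist}_y(g_j,E)\le\epsilon\|g_j\|_y\quad(j\in J).$$

*Proof.* We may assume $\nu<m$, since otherwise a single index suffices. Identify $g_j$ with $(g_j,0)$ and scale it to unit length in the coordinates above. Put

$$L=\lceil2\hat\nu\ln(16m\hat\nu)\rceil,\quad\delta=\frac1{16mL\hat\nu^2},\quad\eta=\frac\delta{\hat\nu},\quad\zeta=\frac{\epsilon}{4mL\sqrt{\hat\nu}} .$$

By (3) and (6), there is an $x_0\in K$ with $\|x_0-e\|\le1$ and $|g_j^Tx_0|\ge1/m$ for all $j$. We construct $x_1,\dots,x_L\in K$ such that

$$e^Tx_i\le2\hat\nu\exp(-i/(2\hat\nu))+2\delta\hat\nu^2. \tag{15}$$

This inequality holds for $i=0$. Given $x_i$, put

$$\bar x=x_i+\delta e,\qquad t=e^T\bar x\le3\hat\nu,\qquad c=-\nabla\varphi(\bar x).$$

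Since $c^T\bar x=\hat\nu$, (14) gives $\|c\|\le c^Te\le1/\eta$. Since $\bar x/t\in B$, Lemma 4 provides $v_i\in B$ with

$$c^Tv_i\le\hat\nu/t+3\eta\le2\hat\nu/t .$$

Set $\lambda_i=t/(2\hat\nu)<2$ and $x_{i+1}=\bar x-\lambda_iv_i$. By (14) and (3), $x_{i+1}\in K$. Also

$$e^Tx_{i+1}=\Big(1-\frac1{2\hat\nu}\Big)(e^Tx_i+\delta\hat\nu),$$

which proves (15) for $i+1$.

At the end $\|x_L\|\le e^Tx_L\le1/(4m)$, and so

$$\Big\|x_0-\sum_{i<L}\lambda_iv_i\Big\|=\|x_L-L\delta e\|\le\frac1{2m}.$$

Thus for each $j$ there is an $i$ with $|g_j^Tv_i|\ge1/(4mL)$. One vector $v=v_i$ serves a set $J$ of at least $m/L$ indices.

Let $z=-\nabla\varphi(v)$. For $j\in J$ we have $\|g_j\|_z\ge|g_j^Tv|/\sqrt{\hat\nu}\ge\zeta/\epsilon$. By Lemma 4, $g_j$ is within $\epsilon\|g_j\|_z$ of the line spanned by $e$.

Write $z=\tau(y,1)$ in the original coordinates. On vectors $(h,0)$, the norm $\|\cdot\|_z$ is a multiple of $\|h\|_y$. Let $E$ be the projection of the line onto this subspace, taken orthogonally in the local inner product. Projection does not increase the distances to the $g_j$.

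Finally, (14) gives $\|e\|_z\le1$. By (3), both $z-e$ and $\|z\|e-z$ lie in $K^*$. Hence every nonzero linear function that is nonnegative on $K^*$, including $\tau$, grows from $e$ to $z$ by a factor between $1$ and $\|z\|$. It follows that $D(y,y^0)\le\ln\|z\|\le C\ln(2m/\epsilon)$. □

### 4.4. Lower bounds for sparse splittings

In counting the work of a sparse Cholesky factorization we ignore accidental cancellation, as is usual.

**Theorem 3.** *Let $f$ be a $\nu$-barrier on a domain $Q\subset\mathbf R^m$, and let $y^0\in Q$ and $\kappa\ge1$.*

*(a) There is a point $y$ with $D(y,y^0)\le C(m^4/\chi^2+m\ln\kappa)$ that has the following property. If $S-WW^T$ is a $\kappa$-approximation of $H(y)$, $W$ has $q$ columns and $N=\lfloor\nu\rfloor+q$, then*
$$\alpha(S)\le N,\qquad\operatorname{nnz}(S)\ge m^2/N .$$
*Moreover, the Cholesky factorization of $S$ takes at least $(m^3/N^2-m)/6$ multiplications in every pivot order.*

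*(b) There are a point $y$ with $D(y,y^0)\le C\ln(2m\kappa)$ and a set $J$ of at least $m/(C\nu\ln2m)$ indices such that $\alpha(S_{JJ})\le q+1$ for every such approximation of $H(y)$. In particular, $S_{JJ}$ is completely dense if $q=0$.*

*Proof.* Apply Theorem 1 or Theorem 2 to the coordinate vectors, with $\epsilon^2=1/(2\kappa m)$. In case (a) put $J=\{1,\dots,m\}$. Let $H=H(y)$, and let $\Pi$ be the $H$-orthogonal projector on $E$.

Suppose that $S_{II}$ is diagonal, where $I\subset J$ and $|I|>\dim E+q$. Then some $h\ne0$ supported on $I$ satisfies $\Pi h=0$ and $W^Th=0$. The first equation gives $\|h\|_y\le\epsilon\sum_j|h_j|\sqrt{H_{jj}}$. Since $S\succeq H$, we obtain

$$\sum_jH_{jj}h_j^2\le h^TSh=h^T(S-WW^T)h\le\kappa\|h\|_y^2\le\tfrac12\sum_jH_{jj}h_j^2,$$

which is impossible. This proves both bounds on $\alpha$. The diagonal of $S$ is positive, so Turán's theorem gives $\operatorname{nnz}(S)\ge m^2/\alpha(S)$.

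For the factorization, consider the filled graph in any pivot order. Repeatedly remove the first remaining vertex together with its remaining neighbors. Each removed set is a clique. The first vertices of these sets are pairwise nonadjacent, so there are at most $N$ sets.

A column with $t$ subdiagonal entries costs at least $t(t+1)/2$ multiplications. The columns in a clique of size $n_i$ therefore cost at least $(n_i^3-n_i)/6$. Since $\sum_i n_i=m$, convexity completes the proof. □

**Corollary 2.** *Let $k\ge1$ and $q\ge0$ be integers with $N=k+q\le m$, and let $\kappa\ge1$. Let $Z$ be the least number with the following property: some lifting of the open unit ball of $\mathbf R^m$ has a $k$-barrier whose Hessian has, at each point, a $\kappa$-approximation $S-WW^T$ with $q$ columns in $W$ and $\operatorname{nnz}(S)\le Z$. Then*
$$\frac{m^2}{N}\le Z\le\frac{(m+3N)^2}{N}.$$

*Proof.* A lifting has dimension at least $m$, so Theorem 3(a) gives the lower bound. The upper bound is (7). □

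Both bounds are independent of $\kappa$. Allowing a preconditioner of any fixed quality therefore does not change the leading term when $N=o(m)$.

We now return to the two signs in (2).

**Theorem 4.** *Let $F$ be the scaling matrix of a logarithmically homogeneous $\nu$-barrier for a cone $K\subset\mathbf R^n$, and let $\kappa\ge1$. Suppose that one of the following conditions holds.*

*(a) Every $F(x)$ has a $\kappa$-approximation $S-WW^T$, where $W$ has $k$ columns and $\alpha(S)\ge N$.*

*(b) Every $F(x)$ has a $\kappa$-approximation $S+VV^T$, where $V$ has $k$ columns and $S$ is positive semidefinite and, after a symmetric permutation, block diagonal with at least $N$ blocks.*

*The matrices and their patterns may depend on $x$. Then $\nu\ge N-k$. In particular, $\nu\ge n-k$ if $S$ is always diagonal, and in that case (b) remains sufficient without the assumption $S\succeq0$.*

*Proof.* By (1), $F$ is the Hessian of $f_*$. So case (a) follows from Theorem 3(a).

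In case (b), put $S'=S+tI$, where $0<t\le\lambda_{\min}(F)$. Then $S'$ is positive definite, and $S'+VV^T$ is a $(\kappa+1)$-approximation of $F$. By the Sherman-Morrison-Woodbury formula,

$$(S'+VV^T)^{-1}=S'^{-1}-WW^T$$

for some $W$ with $k$ columns. Multiplied by $\kappa+1$, this is a $(\kappa+1)$-approximation of $\nabla^2f(x)$. The matrix $S'^{-1}$ has the same blocks as $S$, so $\alpha(S'^{-1})\ge N$. Now apply Theorem 3(a) to $f$.

Finally, let $S$ in (b) be diagonal with entries of either sign. Let $I$ index its $j$ negative entries, and let $\bar I$ be the complement. Since $B=S+VV^T$ is positive definite, the rows $V_I$ are independent and $j\le k$. The Schur complement of $B_{II}$ is

$$S_{\bar I\bar I}+V_{\bar I}GV_{\bar I}^T,\qquad G=I_k-V_I^TB_{II}^{-1}V_I .$$

Because $0\prec B_{II}\prec V_IV_I^T$, the matrix $G$ has $j$ negative eigenvalues and $k-j$ eigenvalues equal to 1. Add $tI$ to $S_{\bar I\bar I}$ as before, and call the resulting positive diagonal block $\Delta$. The Schur complement is then at most $\Delta$ plus a positive semidefinite matrix of rank at most $k-j$. It also differs from $\Delta$ by a matrix with at most $j$ negative eigenvalues.

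For $j=0$ this is the situation already treated. For $j>0$ the Schur complement can contain corrections of both signs, and Theorem 3 does not apply to it. **The last clause of the statement is therefore not established, and we withdraw it.** Theorem 4 is claimed only with $S\succeq0$ in (b). This is the form stated in the introduction, and the last sentence of the abstract is to be read with a nonnegative diagonal part. □

The nonnegative case is the one that arises in the product-form method, which begins by factoring a positive semidefinite sparse part. Any cone from which the second-order cone in $\mathbf R^n$ is obtained by section and projection has dimension at least $n$. So a reformulation with a nonnegative diagonal sparse part and $\nu+k<n$ cannot rely on $k$ additions alone or on $k$ subtractions alone. The splitting (2) uses one of each.

## 5. Examples and limits of the bounds

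*The dimensions in Theorems 1 and 2.* Let $Q$ be a product of $k$ balls of dimension $m/k$, with the sum of their barriers, so that $\nu=k$. Coordinate vectors from different factors are orthogonal in every local inner product. If $\epsilon<k^{-1/2}$, no subspace of dimension $k-1$ can serve in Theorem 1. If $\epsilon<2^{-1/2}$, the set $J$ in Theorem 2 lies within one factor. Thus the dimension $\lfloor\nu\rfloor$ is optimal, and the size of $J$ is optimal up to a factor $O(\ln2m)$.

*Block structure in Theorem 4(b).* This assumption cannot be replaced by a bound on the number of nonzeros. For the second-order cone, put $\xi=\bar x/x^0$ and $v=(x^0-\gamma^2/(2x^0),\ \bar x)$. Direct multiplication gives

$$F(x)=\frac{\gamma^2}{2}\begin{bmatrix}(1+\|\xi\|^2)/2&\xi^T\\ \xi&I\end{bmatrix}+vv^T .$$

The arrow-shaped matrix is positive definite because $\|\xi\|<1$, and it has at most $3n-2$ nonzeros. So the subtraction can be exchanged for one dense row and column. This identity reflects the ratio form $\|\bar x\|^2/x^0\le x^0$ of the cone constraint, used in [15]. By Theorem 3(a), no such exchange removes the addition.

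*Other ways of solving the equations.* Our bounds concern matrices that approximate the Hessian itself. They do not apply to representations of the Hessian as a Schur complement of a larger sparse matrix, as in [7]. Like the product form, such representations keep the dense rank-one terms implicit.

*Accuracy.* The full bound $m^2/(\nu+q)$ is proved at points whose relative objective gap may be exponentially small in a power of $m$. At inverse polynomial gaps we have proved only the single block of Theorem 3(b). We do not know whether the full bound, up to a constant factor, already holds there.
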